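# A Closed-Form Estimator for Blind Separation of All Non-Gaussian Finite-Variance Sources: Real, Square, Noiseless Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-form estimators for blind source separation (BSS) read the mixing angle from the phase of a complex centroid of cumulants. Each of them fails for some sources that are nevertheless separable. We construct a centroid with no such blind spot. It is the average of an explicit rational function over pairs of whitened samples. For any two independent finite-variance sources, not both Gaussian, it is nonzero and its phase is exactly four times the mixing angle. For $q$ sources, not all Gaussian, the construction gives a quadratic form whose dominant eigenmatrices are diagonal in the source basis, with a relative spectral gap of at least $2/q$. Every real, invertible, noiseless mixture of finite-variance sources with at most one Gaussian is thereby separated in $q-1$ algebraic steps. With i.i.d. samples the estimator is strongly consistent, and it has the parametric rate if fourth moments are finite.

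**Keywords:** blind source separation, closed-form estimators, complex centroids, independent component analysis, Stein operator, U-statistics.

## 1. Introduction

### 1.1. Problem and Motivation

We observe $T$ i.i.d. samples of $y=Mx+m$, where $M\in\mathbb R^{q\times q}$ is invertible, $m$ is constant and $q\ge2$. The standing assumption is:

**(A)** The sources $x_1,\dots,x_q$ are real and independent, with zero mean and unit variance.

Centring and whitening give $z=Qx$, with $Q$ orthogonal. This matrix is identifiable, up to the order and signs of its columns, exactly when at most one source is Gaussian [5]. For $q=2$ we may write

$$w\triangleq z_1+jz_2=e^{j\theta}(x_1+jx_2),\qquad j=\sqrt{-1},\tag{1}$$

and the task is to find $\theta$ modulo $\pi/2$. A direct formula for $\theta$ is attractive because it involves no initial guess, step size or local optimum.

### 1.2. Closed-Form Solutions

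Zarzoso and Nandi [20] unified several such formulae, including those of [4, 10], through the complex centroids

$$\xi_n=\operatorname{Cum}[w,\dots,w]=e^{jn\theta}(\kappa_{n0}+j^n\kappa_{0n}).$$

Here $\kappa_{n0}$ and $\kappa_{0n}$ are the $n$th cumulants of the sources. Their extended maximum-likelihood (EML) estimator is $\frac14\angle(\gamma\xi_4)$, which fails when $\gamma=\kappa_{40}+\kappa_{04}$ is zero. Their alternative estimator (AEML) uses $\xi_4'=\mathrm E[w^3w^*]=\eta e^{j2\theta}$, and fails when $\eta=\kappa_{40}-\kappa_{04}$ is zero. Switching between the two leaves the sources of zero kurtosis uncovered, and their third-order estimator needs an asymmetric source.

Each remedy thus leaves a blind spot. Is this a necessary price of the closed form, or is there *one* centroid with the right phase for *every* separable pair satisfying (A)?

### 1.3. Other Approaches

Consistency for general sources is known for estimators that globally optimize a nonconvex criterion. Such criteria have been built from characteristic functions [2, 8] and distance covariance [14]; a recent one uses optimal transport [11]. Kumar et al. [12] select among several algorithms by an independence score.

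Among algebraic methods, the closest is Yeredor's [18], which diagonalizes Hessians of the log-characteristic function at chosen points. Its success depends on those points. Goyal, Vempala and Xiao [9] draw the point at random. Their guarantee requires bounds on the source moments and on the order and size of a nonzero cumulant. One could instead integrate products of these Hessians over all points, but after denominators are cleared this is an average over quadruples of samples. Scatter matrices of pair differences [16] also give algebraic estimators, but they cannot separate identically distributed sources.

We borrow the sign symmetry of pair differences from [16], eigenmatrices from [1], and recursive splitting at the widest eigenvalue gap from [17]. The differential operator in (2) below is the one used in kernel Stein tests of fit [3, 13]. Its Fourier form appears in the normality test of [7]. To our knowledge, the kernel to which we apply it and the resulting distribution-free inequalities are new.

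### 1.4. Aim and Structure

Section 2 shows that finitely many single-sample averages always leave a blind spot. Section 3 shows that one average over sample pairs leaves none, and recovers cumulant estimators as limits. Section 4 extends the result to any number of sources. Section 5 gives two examples, and Section 6 concludes. Appendix A contains the large-sample analysis and Appendix B the remaining proofs.

### 1.5. Notational Conventions

A tilde marks an independent copy of a random quantity. The characteristic function of $x_l$ is $\varphi_l$, with derivative $\dot\varphi_l$. The symbols $\angle$, $^*$ and $\Delta$ denote argument, conjugation and the Laplacian. The $e_l$ are the coordinate vectors, and symmetric matrices carry the Frobenius inner product.

A constant $\rho>0$ is fixed throughout. Every value is valid for all sources, so one may take $\rho=1$.

## 2. A Limitation of Single-Sample Centroids

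The following elementary fact rules out a repair by higher orders or other nonlinearities.

**PROPOSITION 1.** *Let $G_1,\dots,G_K:\mathbb C\to\mathbb R$ be integrable under the standard Gaussian law of the plane. There are two sources satisfying (A), with $x_1$ non-Gaussian, for which every $\mathrm E[G_i(w)]$ takes the same value at $\theta=0$ and at $\theta=\pi/4$.*

Hence any estimator whose limit is determined by finitely many such expectations has a blind spot. This includes every method based on cumulants of bounded order. If a centroid without blind spots is to be an average, it must involve at least two samples at a time.

## 3. A Centroid Built from Sample Pairs

### 3.1. Definition

For a real quartic form $p$ on $\mathbb R^q$, put

$$f_p(d)=\frac{p(d)}{u},\qquad u=\rho+|d|^2 .$$

With $d=z-\tilde z$, define

$$h_p(z,\tilde z)=(z^\top\tilde z)f_p(d)+d^\top\nabla f_p(d)-\Delta f_p(d).\tag{2}$$

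Euler's identity $d^\top\nabla p=4p$ turns this into

$$h_p(z,\tilde z)=\frac{p(d)}{u}\left[z^\top\tilde z+2+\frac{2\rho+2q+8}{u}+\frac{8\rho}{u^2}\right]-\frac{\Delta p(d)}{u}.\tag{3}$$

Our sample statistic and its population counterpart are

$$\widehat{\mathcal C}[p]=\frac1{T^2}\sum_{k,k'=1}^T h_p\big(z(k),z(k')\big),\qquad \mathcal C_z[p]=\mathrm E[g_p(z,\tilde z)],$$

where

$$g_p(z,\tilde z)=h_p(z,\tilde z)-(z^\top\tilde z)\big(f_p(z)+f_p(\tilde z)\big).\tag{4}$$

The subtracted term sums to zero over a centred sample, so it never has to be computed. It makes $g_p$ integrable under (A) alone (Appendix A.1). When third moments exist, $\mathcal C_z[p]=\mathrm E[h_p]$.

Both functionals are linear in $p$, and we extend them to complex $p$ by linearity. Since (2) and (4) use only Euclidean operations,

$$\mathcal C_{Qx}[p]=\mathcal C_x[p\circ Q]\quad\text{for orthogonal }Q.\tag{5}$$

### 3.2. A Source-by-Source Expansion

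For $s>0$ let

$$N_l(s)=\frac1{2s}\int_{\mathbb R}|\dot\varphi_l(t)+t\varphi_l(t)|^2e^{-s|t|}\,dt .$$

The equation $\dot\varphi+t\varphi=0$ with $\varphi(0)=1$ has the single solution $e^{-t^2/2}$. Thus $N_l$ vanishes if $x_l$ is Gaussian, and is strictly positive otherwise. The same holds for the number

$$\nu_l=\tfrac12\rho^{3/2}\,\bar s\,N_l(\bar s),\qquad \bar s=\sqrt{\rho+4(q-1)} .$$

**LEMMA 2.** *Assume (A). Let $d=x-\tilde x$ and $s_l=(\rho+\sum_{i\ne l}d_i^2)^{1/2}$. Let $v^{(l)}\in\mathbb C^q$ be $d$ with its $l$th entry replaced by $js_l$. For every real quartic form $p$,*

$$\mathcal C_x[p]=\sum_{l=1}^q\mathrm E\big[N_l(s_l)\operatorname{Re}p(v^{(l)})\big],\tag{6}$$

*and each expectation converges absolutely. Moreover:*

*(a) $\mathcal C_x[p]=0$ if $p$ is a monomial with an odd exponent;*

*(b) $\mathrm E[s_l^4N_l(s_l)]\ge\nu_l$.*

In (6), the laws of the sources enter through nonnegative weights, while $p$ is evaluated at a point with one imaginary coordinate. This removes the cancellations that affect cumulant centroids.

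### 3.3. The Two-Signal Estimator

Let $q=2$ and take the harmonic form $p(d)=(d_1+jd_2)^4$. With $D=w-\tilde w$ and $u=\rho+|D|^2$, Equation (3) reads

$$h(w,\tilde w)=\frac{D^4}{u}\left[\operatorname{Re}(w\tilde w^*)+2+\frac{2\rho+12}{u}+\frac{8\rho}{u^2}\right].\tag{7}$$

We call $\Xi=\mathcal C_z[p]$ the *pair centroid*. The associated estimator is

$$\boxed{\ \hat\theta=\frac14\angle\sum_{k,k'}h\big(w(k),w(k')\big).\ }\tag{8}$$

**THEOREM 3.** *Under (A) and (1), $\Xi=c\,e^{j4\theta}$, where*

$$c=\mathrm E\big[N_1(s_1)(s_1^4+6s_1^2d_2^2+d_2^4)\big]+\mathrm E\big[N_2(s_2)(s_2^4+6s_2^2d_1^2+d_1^4)\big]\ \ge\ \nu_1+\nu_2 .\tag{9}$$

*In particular, $c>0$ unless both sources are Gaussian.*

The sources may be discrete, asymmetric or identically distributed, and they need no moments beyond the second. Unlike the EML estimator, (8) requires no sign to be estimated.

### 3.4. Link with the Cumulant Estimators

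**PROPOSITION 4.** *Suppose in addition that both sources have finite fourth moments. Then*

$$\lim_{\rho\to\infty}\rho\,\Xi=6(\kappa_{30}^2+\kappa_{03}^2)e^{j4\theta}=6\,\xi_3\,\mathrm E[w^2w^*].$$

*If $\kappa_{30}=\kappa_{03}=0$, then*

$$\lim_{\rho\to\infty}\rho^2\,\Xi=20(\kappa_{40}^2+\kappa_{04}^2)e^{j4\theta}=10\big(\gamma\xi_4+(\xi_4')^2\big).$$

The second limit combines EML and AEML with equal weights, and belongs to the weighted family studied in [19]. These cumulant estimators therefore lie at the boundary $\rho=\infty$ of the present family. Their blind spots appear only in that limit.

## 4. More than Two Signals

### 4.1. A Distribution-Free Spectral Gap

Two-signal formulae are usually extended by sweeping over signal pairs. Theorem 3 does not justify this, because a pair of outputs may contain more than two sources. We use all the signals together instead.

On the traceless symmetric $q\times q$ matrices, define a quadratic form and its self-adjoint operator $B$ by

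$$J(X)=\langle X,BX\rangle=\mathcal C_z\big[(d^\top Xd)^2\big].\tag{10}$$

The sample version $\widehat B$ is obtained from (3) with $\Delta p(d)=8|Xd|^2$. Let $\mathcal D$ be the subspace on which $Q^\top XQ$ is diagonal. Its orthogonal complement $\mathcal O$ is the subspace on which $Q^\top XQ$ has zero diagonal.

**THEOREM 5.** *Assume (A), and let $z=Qx$ with $Q$ orthogonal. Then:*

*(a) $\mathcal D$ and $\mathcal O$ are invariant under $B$;*

*(b) the largest eigenvalue $\lambda$ of $B$ on $\mathcal D$ satisfies $\lambda\ge(1-1/q)\max_l\nu_l$;*

*(c) every eigenvalue of $B$ on $\mathcal O$ is at most $(1-2/q)\lambda$.*

*Hence, if some source is non-Gaussian, every eigenmatrix for the largest eigenvalue of $B$ is diagonal in the source basis.*

The largest eigenvalue may be multiple. This causes no difficulty, since only the gap to $\mathcal O$ is used.

### 4.2. The Separation Procedure

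A nonzero traceless symmetric matrix has at least two distinct eigenvalues. A dominant eigenmatrix therefore divides the sources into smaller groups, which leads to the following procedure.

1. Centre and whiten the observations with their sample mean and covariance. They form the first block.
2. For a block of $r\ge2$ signals, compute $\widehat B$ in dimension $r$. Take a unit eigenmatrix $\widehat X$ for its largest eigenvalue.
3. Cut the ordered eigenvalues of $\widehat X$ at their widest gap. Project the block on the two resulting groups of orthonormal eigenvectors.
4. Repeat Steps 2 and 3 until every block is a single signal.

There are exactly $q-1$ splits, and each requires two symmetric eigendecompositions. Ties may be broken by any measurable rule.

For $r=2$, the unit traceless matrices are

$$X_\phi=\frac1{\sqrt2}\begin{bmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{bmatrix},$$

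and $(d^\top X_\phi d)^2=\frac14\big(|D|^4+\operatorname{Re}(D^4e^{-j4\phi})\big)$. The procedure then reduces to (8).

**THEOREM 6.** *Let the samples of $y=Mx+m$ be i.i.d., with $M$ invertible and $q$ fixed. Assume (A), with at most one Gaussian source. Let $\widehat W$ be the separating matrix produced by Steps 1–4, and put*

$$e_T=\min_P\|\widehat WM-P\|,$$

*where $P$ ranges over the signed permutation matrices. Then $e_T\to0$ almost surely. If the sources have finite fourth moments, then $e_T=O_{\mathrm P}(T^{-1/2})$.*

## 5. Worked Examples

*Binary sources.* Let both sources be equiprobable on $\{\pm1\}$, and take $\theta=0$ and $\rho=4$. Two samples are equal, adjacent or opposite corners of a square, with probabilities $\frac14,\frac12,\frac14$. Kernel (7) takes the values $0$, $10$ and $-272/27$ in these cases, so $c=67/27$.

As a check, $N_l(2)=3/64$ and $N_l(\sqrt8)=11/1728$. Equation (9) then gives $16\cdot\frac3{64}+272\cdot\frac{11}{1728}=\frac{67}{27}$.

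*Sources of zero kurtosis.* Let both sources take the values $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. All third- and fourth-order cumulants vanish, and $\xi_n=0$ for every $n\le7$. With $\rho=3$, direct enumeration in (7) and evaluation of (9) both give $c\approx1.151$.

## 6. Summary, Conclusions and Outlook

Blind spots are unavoidable for estimators based on finitely many single-sample averages, but one average over sample pairs removes them. For real, square, noiseless mixtures of finite-variance sources, the resulting closed-form estimator is consistent whenever the mixture is identifiable.

The double sum costs $O(T^2)$ operations for fixed $q$. We make no claim of statistical efficiency or of finite-sample superiority over cumulant methods. Although the relative gap in Theorem 5 is at least $2/q$, the lower bound on $\lambda$ itself decreases with $q$. The choice of $\rho$ that minimizes the variance remains to be studied, as do noisy and complex mixtures.

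## Appendix A. Asymptotic Performance Analysis

The letter $C$ denotes constants that do not depend on $T$ or on the sample.

We use three standard facts [15, Chapter 5] about the average of a symmetric kernel $g$ over distinct pairs of i.i.d. samples:

- If $g$ is integrable, the average converges almost surely to $\mathrm E[g]$.
- If $g$ is square integrable, the error is $O_{\mathrm P}(T^{-1/2})$.
- In the latter case, $\sqrt T$ times the error is asymptotically normal, with variance $4\operatorname{Var}\big[\mathrm E[g(x,\tilde x)\mid x]\big]$.

### A.1. Kernel Bounds

Write $f=f_p$. This function is smooth and even, with $f(0)=0$ and $\nabla f(0)=0$. Each derivative of order $n$ is a polynomial of degree at most $n+4$ divided by $u^{n+1}$. The second and third derivatives are therefore bounded.

Put

$$F(z,\tilde z)=f(z-\tilde z)-f(z)-f(\tilde z)=-\int_0^1\!\!\int_0^1z^\top\nabla^2f(az-b\tilde z)\,\tilde z\,da\,db .$$

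Then $|F|\le C|z||\tilde z|$ and $|\nabla_zF|=|\nabla f(z-\tilde z)-\nabla f(z)|\le C|\tilde z|$. Since $g_p=(z^\top\tilde z)F+d^\top\nabla f(d)-\Delta f(d)$, it follows that

$$|g_p|\le C(1+|z|)^2(1+|\tilde z|)^2,\qquad |\nabla_zg_p|\le C(1+|z|)(1+|\tilde z|)^2 .\tag{11}$$

The kernel is symmetric, so the corresponding bound holds for $\nabla_{\tilde z}g_p$.

### A.2. Proof of Theorem 6

*Sampling errors.* For $S\subseteq\{1,\dots,q\}$, let the matrix $P_S$ select the coordinates in $S$. For $|S|\ge2$, let $B_S$ be operator (10) for the source vector $P_Sx$. Let $\bar B_S$ be its estimate obtained by averaging $g_p$ over all $T^2$ pairs of true source samples. With $\bar x$ and $\widehat R$ the sample mean and covariance of the sources, put

$$\epsilon_T=|\bar x|+\|\widehat R^{-1/2}-I\|+\max_S\|\bar B_S-B_S\| .$$

Almost surely, $\widehat R$ is invertible for all large $T$.

Let $L_k=(1+|x(k)|)^2$. By (11), the terms with $k=k'$ contribute to $\bar B_S$ at most

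$$\frac C{T^2}\sum_kL_k^2\le C\,\frac{\max_kL_k}{T}\cdot\frac1T\sum_kL_k .$$

This tends to zero almost surely, because $\mathrm E[L_1]<\infty$. It is $O_{\mathrm P}(T^{-1})$ when fourth moments are finite.

By (11), $g_p$ is integrable under (A), and square integrable when fourth moments are finite. Hence $\epsilon_T\to0$ almost surely, and $\epsilon_T=O_{\mathrm P}(T^{-1/2})$ in the second case. It suffices to show that $e_T\le C\epsilon_T$ whenever $\epsilon_T$ is small enough and $T^{-1}\sum_kL_k\le2\mathrm E[L_1]$.

*Induction on the splits.* Every block has the form $A(x(k)-\bar x)$ for some matrix $A$. We claim that

$$\|A-UP_S\|\le C\epsilon_T\tag{12}$$

for some orthogonal $U$, where the sets $S$ of the current blocks partition $\{1,\dots,q\}$.

For the first block, $A\widehat RA^\top=I$. Thus $A=U\widehat R^{-1/2}$ with $U$ orthogonal, and (12) holds. Now suppose that (12) holds for a block of size $r\ge2$. Steps 2 and 3 commute with orthogonal changes of coordinates, so we may take $U=I$.

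*Error in the operator.* Each sample of the block differs from $P_Sx(k)$ by at most $C\epsilon_T(1+|x(k)|)$. The block is centred, so $\widehat B$ can be computed with $g_p$ in place of $h_p$. The mean value theorem and (11) give

$$\|\widehat B-\bar B_S\|\le C\epsilon_T\Big(\frac1T\sum_kL_k\Big)^2 .$$

Therefore $H=\widehat B-B_S$ satisfies $\|H\|\le C\epsilon_T$.

*Error in the eigenmatrix.* The set $S$ contains a non-Gaussian source, so Theorem 5 applies to $B_S$ with $\lambda>0$. The largest eigenvalue $\hat\lambda$ of $\widehat B$ is at least $\lambda-\|H\|$. The orthogonal projection $\Pi$ onto $\mathcal O$ commutes with $B_S$, so

$$(\hat\lambda-B_S)\Pi\widehat X=\Pi H\widehat X .$$

By Theorem 5(c),

$$\|\Pi\widehat X\|\le\frac{\|H\|}{2\lambda/r-\|H\|}\le C\epsilon_T .$$

Thus $\widehat X$ lies within $C\epsilon_T$ of its diagonal part $\Lambda$.

*Error in the split.* The eigenvalues of $\widehat X$ have sum zero and sum of squares one. Their range is therefore at least $r^{-1/2}$, and their widest gap is at least $r^{-3/2}$.

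We use the Davis–Kahan theorem [6] in the following form. If a symmetric matrix has a gap $\delta$ after its $i$th eigenvalue, a symmetric perturbation of norm $\epsilon<\delta/4$ moves the projector onto the first $i$ eigenvectors by at most $C\epsilon/\delta$.

Let the rows of $V_1$ and $V_2$ be the two groups of eigenvectors in Step 3. The matching spectral projectors of $\Lambda$ are $P_1^\top P_1$ and $P_2^\top P_2$, where $P_1,P_2$ select complementary sets of coordinates. Hence $\|V_i^\top V_i-P_i^\top P_i\|\le C\epsilon_T$.

The square matrix $K_i=V_iP_i^\top$ then satisfies $\|V_i-K_iP_i\|\le C\epsilon_T$ and $\|K_iK_i^\top-I\|\le C\epsilon_T$. Its orthogonal polar factor $U_i$ gives $\|V_iA-U_iP_iP_S\|\le C\epsilon_T$. This is (12) for both new blocks.

After $q-1$ splits, all the sets $S$ are singletons and each $U$ is $\pm1$. Thus $e_T\le C\epsilon_T$. ∎

### A.3. Variance of the Two-Signal Estimator

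As in the variance analysis of [20], suppose here that centring and whitening are exact. Suppose also that the sources have finite sixth moments and are not both Gaussian. Kernel (7) is then square integrable. Put

$$\psi(x)=\operatorname{Im}\mathrm E[h(x_1+jx_2,\tilde x_1+j\tilde x_2)\mid x].$$

Linearizing the argument at the point $c>0$ gives, with angles taken modulo $\pi/2$,

$$\sqrt T(\hat\theta-\theta)\xrightarrow{\ d\ }\mathrm N\Big(0,\ \frac{\mathrm E[\psi^2]}{4c^2}\Big).$$

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Let $x_2$ be standard Gaussian, with density $n(\cdot)$. Consider the $2K+3$ functions of $t$ given by $1$, $t$, $t^2$ and

$$\mathrm E\big[G_i\big(e^{j\theta}(t+jx_2)\big)\big],\qquad 1\le i\le K,\quad\theta\in\{0,\pi/4\}.$$

All are integrable against $n$. Step functions form an infinite-dimensional space, so some nonzero step function $b$ with $|b|\le1$ is orthogonal to all of them with weight $n$.

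Give $x_1$ the density $n(1+b)$. It has zero mean and unit variance and differs from $n$, so it is not Gaussian. At both angles, every $\mathrm E[G_i(w)]$ equals its value for two Gaussian sources. That value does not depend on $\theta$. ∎

### B.2. Proof of Lemma 2

With $f$ and $F$ as in Appendix A.1, write $g_p(x,\tilde x)=\sum_lg_l$, where

$$g_l=x_l\tilde x_lF(x,\tilde x)+d_l\,\partial_lf(d)-\partial_l^2f(d).$$

Each $g_l$ is integrable, by the bounds of that section. Fix $l$ and condition on all $x_i,\tilde x_i$ with $i\ne l$. Then $s=s_l$ is fixed. Abbreviate $y=x_l$, $\tilde y=\tilde x_l$ and $\delta=y-\tilde y$.

Dividing $p(d)$, as a polynomial in $\delta$, by $\delta^2+s^2$ gives

$$f(d)=a_2\delta^2+a_1\delta+a_0+R(\delta),\qquad R(\delta)=\frac{b_0+b_1\delta}{\delta^2+s^2},$$

with real coefficients. Setting $\delta=js$ in the polynomial division shows that $b_0=\operatorname{Re}p(v^{(l)})$.

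The leading coefficient $a_2=p(e_l)$ does not depend on the other coordinates. The same division therefore gives $f(x)=a_2y^2+r_1(y)$ and $f(\tilde x)=a_2\tilde y^2+r_2(\tilde y)$, where $r_1$ and $r_2$ grow at most linearly. Consequently

$$\begin{aligned}g_l={}&a_2\big[-2y^2\tilde y^2+2\delta^2-2\big]+a_1\delta+y\tilde y\big[a_1\delta+a_0-r_1(y)-r_2(\tilde y)\big]\\&+\big[y\tilde yR(\delta)+\delta R'(\delta)-R''(\delta)\big].\end{aligned}$$

Every term is conditionally integrable. By (A), the first bracket has mean $-2+4-2=0$. The rest of the first line also has mean zero, since $y$ and $\tilde y$ are independent and centred.

In the second line, the contribution of $b_1$ changes sign when $y$ and $\tilde y$ are exchanged, so its mean is zero. For the contribution of $b_0$, use

$$\frac1{\delta^2+s^2}=\frac1{2s}\int e^{jt\delta}e^{-s|t|}\,dt$$

together with

$$(y\tilde y+\delta\,\partial_\delta-\partial_\delta^2)e^{jt\delta}=(y-jt)e^{jty}\,\big[(\tilde y-jt)e^{jt\tilde y}\big]^* .$$

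We have $\mathrm E[(y-jt)e^{jty}]=-j\big(\dot\varphi_l(t)+t\varphi_l(t)\big)$. The factor $e^{-s|t|}$ justifies differentiation and expectation under the integral. The conditional mean of $g_l$ is therefore $b_0N_l(s)$. Being the conditional mean of an integrable variable, it is integrable. Summing over $l$ proves (6).

For (a), let the exponent of $d_i$ be odd. In the term $l=i$ of (6), $p(v^{(l)})$ is purely imaginary. In a term $l\ne i$, exchanging $x_i$ and $\tilde x_i$ preserves the joint law and $s_l$, but reverses the sign of $p(v^{(l)})$. All the terms thus vanish.

For (b), note that $\mathrm E[s_l^2-\rho]=2(q-1)$. By Markov's inequality, $s_l\le\bar s$ with probability at least $\frac12$. The function $sN_l(s)$ is nonincreasing and $s_l\ge\sqrt\rho$. On that event, therefore, $s_l^4N_l(s_l)\ge\rho^{3/2}\,\bar sN_l(\bar s)=2\nu_l$. ∎

### B.3. Proof of Theorem 3

By (5), $\Xi=e^{j4\theta}\,\mathcal C_x[(d_1+jd_2)^4]$. The imaginary part of this form is $4d_1^3d_2-4d_1d_2^3$, which contributes zero by Lemma 2(a).

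The real part is $d_1^4-6d_1^2d_2^2+d_2^4$. At $v^{(1)}=(js_1,d_2)$ it equals $s_1^4+6s_1^2d_2^2+d_2^4$, and similarly at $v^{(2)}$. Equation (6) gives the equality in (9), and Lemma 2(b) gives the inequality. ∎

### B.4. Proof of Proposition 4

For a source with skewness $\kappa_3$ and kurtosis $\kappa_4$, Taylor's formula gives

$$\dot\varphi(t)+t\varphi(t)=-\tfrac j2\kappa_3t^2+\tfrac16\kappa_4t^3+o(t^3).$$

The left side is also bounded in modulus by $1+|t|$. It is therefore bounded everywhere by $Ct^2$, and by $C|t|^3$ if $\kappa_3=0$.

Rescale $t$ by $s$ in the definition of $N$ and apply dominated convergence. This shows that $s^6N(s)$ is bounded and tends to $6\kappa_3^2$ as $s\to\infty$. If $\kappa_3=0$, then $s^8N(s)$ is bounded and tends to $20\kappa_4^2$.

The polynomial multiplying $N_l(s_l)$ in (9) is at most $8s_l^4$, and $s_l^2\ge\rho$. For fixed $d$, as $\rho\to\infty$, that polynomial is asymptotic to $\rho^2$ and $s_l^2$ is asymptotic to $\rho$. Dominated convergence in (9) gives both limits.

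Their alternative forms follow from $\mathrm E[w^2w^*]=e^{j\theta}(\kappa_{30}+j\kappa_{03})$ and $\gamma^2+\eta^2=2(\kappa_{40}^2+\kappa_{04}^2)$. ∎

### B.5. Proof of Theorem 5

By (5) we may take $Q=I$.

*Part (a).* Let $\Lambda$ be the diagonal part of $X$. Expand $(d^\top Xd)^2$ and discard the monomials with an odd exponent, using Lemma 2(a). This gives

$$J(X)=J(\Lambda)+\sum_{i<k}2X_{ik}^2\,\beta_{ik},\qquad\beta_{ik}=2\,\mathcal C_x[d_i^2d_k^2].$$

Since $\|X\|^2=\|\Lambda\|^2+\sum_{i<k}2X_{ik}^2$, both subspaces are invariant. The eigenvalues on $\mathcal O$ are the numbers $\beta_{ik}$.

For the remaining parts, observe that each $v=v^{(l)}$ has real squared entries. Exactly one of them is negative, namely $v_l^2=-s_l^2$, and

$$\sum_iv_i^2=-\rho.\tag{13}$$

In particular, $v^\top\Lambda v$ is real for diagonal $\Lambda$. Every term of expansion (6) of $J(\Lambda)$ is thus nonnegative.

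*Part (b).* Take $\Lambda=e_le_l^\top-I/q$, so that $\|\Lambda\|^2=1-1/q$. At $v=v^{(l)}$, Equation (13) gives

$$|v^\top\Lambda v|=s_l^2-\rho/q\ge(1-1/q)s_l^2 .$$

Keeping only the $l$th term of (6) and applying Lemma 2(b), we obtain $J(\Lambda)\ge(1-1/q)^2\nu_l$. Hence $\lambda\ge(1-1/q)\nu_l$.

*Part (c).* For $i<k$, take the traceless matrix $\Lambda=e_ie_i^\top+e_ke_k^\top-2I/q$, so that $\|\Lambda\|^2=2(1-2/q)$. At every $v=v^{(l)}$, Equation (13) gives

$$(v^\top\Lambda v)^2=\big(v_i^2+v_k^2+2\rho/q\big)^2\ \ge\ 4v_i^2v_k^2 .$$

Indeed, if $l\notin\{i,k\}$, both squares are nonnegative and the arithmetic–geometric mean inequality applies. If $l\in\{i,k\}$, the right side is nonpositive.

Multiply by $N_l(s_l)\ge0$, take expectations and sum over $l$. By (6),

$$2\beta_{ik}\le J(\Lambda)\le\lambda\|\Lambda\|^2=2(1-2/q)\lambda .$$

Finally, if some source is non-Gaussian, then $\lambda>0$ by (b). By (c), $\lambda$ exceeds every eigenvalue on $\mathcal O$, so its eigenspace lies in $\mathcal D$. ∎
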